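# Learning When to Switch: Selfish Players Match the Potential of the Best Untrusted Proposal

Claude

*Autonomous unpublished manuscript*

**Abstract:** Balcan, Blum and Mansour showed that one good proposal can lead selfish learners away from bad equilibria in cost-sharing and consensus games. They asked what happens when there are many proposals, or many candidate dynamics, and most of them may be bad. We give an answer for all exact potential games by changing how players experiment. On a common schedule, the players start on a proposal together, and each learns from its own costs when to switch back. A public random signal marks the action to keep. With $n$ players, $K$ proposals and costs in $[0,C]$, the expected potential exceeds that of the best proposal by at most $\delta$ after $\mathrm{poly}(n,K,C/\delta)$ steps. No payments or messages between players are used. In fair cost sharing, a cautious variant comes within a factor $2H(n)$ of the best way to divide the players among the proposals, where $H(n)$ is the harmonic number. In two classes no computed advice is needed: the expected cost is within a factor $H(n)$ of optimal in facility location games, and a factor $2$ in consensus games with many colors and private preferences. These two factors equal the prices of stability. The cost bounds hold on average over time, up to an additive $O(\delta)$.

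## 1 Introduction

Guarantees for natural learning dynamics usually stop at the price of anarchy. Best response can remain at a bad equilibrium forever, and so can regret minimization. Noisy best response eventually minimizes the potential, but it can need superpolynomial time in very simple cost-sharing games [3].

Balcan, Blum and Mansour [3] suggested giving the players more information. Someone publishes a joint action, and each player randomizes between its part of that proposal and a best response. In fair cost-sharing and consensus games, they proved that this quickly produces low cost. Their players need not trust the proposal, but their bounds are useful only if it is in fact good.

Once anyone can publish, the players face a harder task, which is to find out *which* proposal is good. No player can see this alone. A good proposal may hurt some players, a bad one may help most of them, and a proposal's benefits may appear only when nearly everyone follows it. A bad proposal can also move play into a bad equilibrium that outlasts the experiment. The concluding section of [3] asks whether experts algorithms can cope with several proposals of unequal quality, and whether they can do nearly as well as the best of several dynamics.

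We show that they can, in every exact potential game, when quality is measured by the potential. The change we make concerns the meaning of a trust level $p_i$. In [3], player $i$ follows the proposal when a private coin of bias $p_i$ comes up heads. Here it follows the proposal for the *first $p_i$ fraction of each period*. It notes how its own cost changes when it switches back, and adjusts $p_i$ accordingly.

For example, suppose two players each pay $1$ if both play $a$, pay $0$ if both play the proposal $b$, and pay $3$ otherwise. With private coins, the derivative of player $i$'s cost in $p_i$ is $2-5p_j$. Gradient descent from trust levels below $2/5$ therefore abandons $b$. With our timing, the first player to leave $b$ loses $3$ by leaving, and the second gains $2$. One stays longer next time and the other leaves sooner, but their total trust rises, at a rate equal to the drop in potential from $(a,a)$ to $(b,b)$. The same cancellation occurs in every potential game.

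### 1.1 Our Results

All bounds below are in expectation and hold from any initial state. For costs in $[0,C]$, additive error $\delta$ is reached in $\mathrm{poly}(n,K,C/\delta)$ steps.

**General potential games.** Given any $K$ proposals, the time-averaged potential exceeds that of the best one by at most $\delta$. If best responses are included among the proposals, play is also an approximate pure Nash equilibrium most of the time (Theorem 4). Each player may use any two-expert no-regret algorithm.

If the players test all $K$ experts every day and use a particular multiplicative update, their total regret in potential over $T$ days is $O(nC\sqrt{T\log K})$, plus a term for timing errors (Theorem 6). This is the order of regret of an optimal central planner. The experts may be arbitrary dynamics, and the game may change daily.

**Fair cost sharing.** Here no single proposal needs to be good. With a cautious feedback rule, every coalition pays on average at most $2H(n)$ times what any proposal would cost that coalition on its own (Theorem 8). The players thus assemble the good parts of different proposals. This holds in arbitrary directed networks. If each player joins an experiment only with probability $\beta$, the loss is a factor $1/\beta$.

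**No advice.** The trivial proposals "everyone try facility $f$" and "everyone try color $\alpha$" already give average cost $H(n)\cdot\mathrm{OPT}+\delta$ in facility location games (Theorem 9) and $2\,\mathrm{OPT}+2\delta$ in consensus games with private preferences (Theorem 10). By contrast, there are facility location games in which every generalized noisy best-response dynamics remains a factor $\Omega(n/\log n)$ from optimal for any polynomial number of steps [3, Theorem 9].

Our model assumes more coordination than that of [3]. Players share a schedule and a public random signal, and each participant tries the proposal at least briefly in every period. As in [3], the learning rule is a behavioral assumption. We do not claim that it is an equilibrium of the repeated game.

### 1.2 Related Work

**Advice.** The guarantees in [3], and those for covering games in [4], are relative to a single advertised solution. Predictions have also been used to redesign cost functions [9, 16]. We leave the game unchanged.

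**Steering.** Zhang et al. [25] lead no-regret learners to a chosen equilibrium through a mediator who knows the game and makes vanishing average payments. In our setting nobody pays, and nobody needs to know which proposal is best.

**Equilibrium selection.** The payoff-based rules of [21, 23] select efficient outcomes under an interdependence condition, and [5] adds a common random signal. Those guarantees are asymptotic. The coalitional dynamics of [2] assume that a coalition optimizes jointly, whereas our players decide separately.

**Techniques.** Lemma 1 is the classical formula for the Lovász extension [12, 20]. Hazan and Kale [18] run online gradient descent on this extension for submodular functions. Our starting point is that each coordinate of the gradient is one player's own cost change, and that competing with the two endpoints needs no submodularity. Related sums over orderings appear in information design [22]. Centralized procedures that merge two solutions into one no worse than either are known as fusion moves [19]. The update in Lemma 5 is Prod [8], used asymmetrically as in [14, 24]. Theorems 9 and 10 use the local search inequalities of Gupta, Lee and Li [17] and of Boykov, Veksler and Zabih [6]. Our contribution there is that selfish learners carry out the required group moves.

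## 2 A Formal Framework

### 2.1 Notation and Definitions

There is a set $N$ of $n$ players, each with finitely many actions and a cost function $\mathrm{cost}_i$ taking values in $[0,C]$. The social cost is $\mathrm{cost}(s)=\sum_i \mathrm{cost}_i(s)$, and its minimum is $\mathrm{OPT}$. We assume an exact potential $\Phi$, meaning that
$$\Phi(s_i',s_{-i})-\Phi(s)=\mathrm{cost}_i(s_i',s_{-i})-\mathrm{cost}_i(s).$$
Any two values of $\Phi$ differ by at most $nC$. We write $H(m)=\sum_{j\le m}1/j$ and $y^+=\max(y,0)$.

A *two-expert learner* chooses $p^t\in[0,1]$ and then receives feedback $f^t$, the loss of expert $1$ minus that of expert $0$. It has regret at most $R$ over $T$ rounds if
$$\sum_{t=1}^T(p^t-z)f^t\le R\qquad\text{for } z=0 \text{ and } z=1.$$
When $|f^t|\le 2C$, projected gradient descent achieves $R=2C\sqrt T$ from any starting point [26].

### 2.2 The Model

The basic experiment is a **sweep** between a *default* joint action $a$ and a *challenger* $b$. It occupies the time interval $[0,1]$. Everyone starts on $b$. Player $i$ intends to switch to $a_i$ at time $p_i$, and actually does so at a time $q_i\in[0,1]$ with $|q_i-p_i|\le\gamma$. Switches occur one at a time, with ties ordered arbitrarily. A player with $a_i=b_i$ makes a vacuous switch.

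Let $u_i$ and $v_i$ be player $i$'s costs just before and just after its own switch. Unless stated otherwise, its feedback is
$$g_i=u_i-v_i.$$
When $\gamma=0$ and there are no ties, $g_i$ is the derivative in $p_i$ of the player's own average cost over the sweep. Appendix A implements sweeps in the random-order model of [3], with polynomial overhead.

The public signal is a **bell** that rings at a uniformly random moment of an experiment, independently of how that experiment unfolds. Each player notes the action it is playing when the bell rings. We consider analogues of the two models of [3].

**Learn then Decide model:** There is a list of $K$ proposals. Proposal $k$ maps the current state $s$ to a joint action $B^k(s)$. It may be a fixed joint action, or a rule such as "player $i$ best responds and the others stay."

Play proceeds in phases. In each phase, $k$ is drawn uniformly at random and announced. The players perform $T$ sweeps with default $s$ and challenger $B^k(s)$, each using any learner with regret at most $R$. One bell rings during the phase. When the phase ends, the noted actions become the new state.

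Fix any window of $L$ consecutive phases, and let $\hat s$ be the joint action played at a uniformly random moment of that window. Bounds on $\hat s$ thus count all the time spent experimenting. Set
$$\epsilon=n\left(\frac RT+2\gamma C\right),\qquad \delta=K\left(\epsilon+\frac{nC}{L}\right).$$
With gradient descent, any desired $\delta$ is obtained by taking $\sqrt T$, $1/\gamma$ and $L$ of order $nKC/\delta$.

**Smoothly Adaptive model:** Here players never commit. At the start of day $t$, a game with potential $\Phi^t$ and recommendations $B^{1,t},\dots,B^{K,t}$ are chosen, possibly as a function of the past. Let $x^{0,t}$ be any joint action.

For $k=1,\dots,K$, the players perform one sweep with default $x^{k-1,t}$ and challenger $B^{k,t}$. A bell during that sweep defines $x^{k,t}$. For the rest of the day they play $x^t=x^{K,t}$. Each player keeps one trust level for each $k$ and changes it slightly every day. If the sweeps take a fraction $\lambda$ of the day, the day's average potential is at most $\Phi^t(x^t)+\lambda nC$.

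To see what goes wrong with private coins, let each player choose between private cars of cost $1$ and a shared bus of cost $3n/K$, where $K\le n$. One proposal recommends the bus and the other $K-1$ recommend cars. While everyone puts probability at most $1/K$ on the bus, a rider's expected share is at least $(3n/K)/(1+n/K)\ge3/2$, by Jensen's inequality. Multiplicative weights on expected costs, started uniformly, therefore never raises that probability. Its cost remains at least $(K-1)/3$ times that of the bus proposal.

## 3 General Potential Games

**Overview of the Results and Analysis:** We first show that individual regrets in a sweep add up to regret in the potential. A phase is therefore almost harmless when its proposal is bad, and it captures almost the whole improvement when its proposal is good. We then chain sweeps together to compete with $K$ changing experts.

### 3.1 The Main Arguments

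For a given sweep, let $F(S)=\Phi(b_S,a_{-S})$. Let $S(\tau)=\{i:q_i>\tau\}$ be the set of players still following $b$ at time $\tau$. The average potential over the sweep is $\bar\Phi=\int_0^1F(S(\tau))\,d\tau$.

**Lemma 1** *For every $\tau$ we have $F(S(\tau))-F(\emptyset)=\sum_{i\in S(\tau)}g_i$. Moreover,*
$$\bar\Phi-\Phi(a)=\sum_i q_ig_i,\qquad \Phi(b)-\Phi(a)=\sum_i g_i,\qquad \bar\Phi-\Phi(b)=\sum_i(q_i-1)g_i .$$

*Proof:* Let $P_i$ be the set of players who switch after $i$. By the potential property,
$$g_i=F(P_i\cup\{i\})-F(P_i).\tag{1}$$
Both $S(\tau)$ and $N$ are final segments of the switching order, so the sum of (1) over either set telescopes. This gives the first claim and the middle identity. Player $i$ belongs to $S(\tau)$ for a length of time $q_i$, so integrating the first claim gives the left identity. The right identity is the difference of the other two. ∎

We state the next lemma for general feedback, since Section 4 uses a second rule.

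**Lemma 2** *Consider a phase that starts at $s$ and ends at $s'$, with feedback satisfying $|f_i|\le2C$. Fix a set $A\subseteq N$ and a number $D$. Suppose that in every sweep of the phase,*
$$\text{(a)}\quad \bar\Phi\le\Phi(s)+\sum_iq_if_i,\qquad\qquad\text{(b)}\quad\sum_{i\in A}f_i\le-D.$$
*Then $\mathbb E[\Phi(s')]\le\Phi(s)-D+\epsilon$.*

*Proof:* Apply each player's regret bound with $z_i=1$ for $i\in A$ and $z_i=0$ otherwise. Allowing for timing errors,
$$\frac1T\sum_t\sum_i q_i^tf_i^t\le\frac1T\sum_t\sum_{i\in A}f_i^t+\frac{nR}{T}+2n\gamma C\le-D+\epsilon .$$
The bell is uniform over the phase, so given the sweeps, the expectation of $\Phi(s')$ is $\frac1T\sum_t\bar\Phi^t$. Now use (a). ∎

For the feedback $g_i$, condition (a) always holds by Lemma 1. The set $A$ appears only in the analysis, and the players need not know it.

**Lemma 3** *Suppose that, whatever the past, a phase with proposal $k$ that starts at $s$ satisfies $\mathbb E[\Phi(s')]\le\Phi(s)-D_k(s)+\epsilon$. Then $\mathbb E\big[\sum_kD_k(\hat s)\big]\le\delta$.*

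*Proof:* Let $s^\ell$ be the state after $\ell$ phases. Averaging over the choice of $k$,
$$\frac1K\,\mathbb E\Big[\sum_kD_k(s^\ell)\Big]\le\mathbb E[\Phi(s^\ell)]-\mathbb E[\Phi(s^{\ell+1})]+\epsilon .$$
The joint action at a uniformly random moment of phase $\ell$ has the same distribution as $s^\ell$. Average the inequality over the $L$ phases of the window. The potential terms telescope and contribute at most $nC/L$. ∎

We can now prove the main result for the Learn then Decide model.

**Theorem 4** *In the Learn then Decide model, for every exact potential game, list of proposals and initial state,*
$$\mathbb E\Big[\sum_{k=1}^K\big(\Phi(\hat s)-\Phi(B^k(\hat s))\big)^+\Big]\le\delta .$$
*Furthermore:*

1. *For every fixed joint action $B$ on the list, $\mathbb E[\Phi(\hat s)]\le\Phi(B)+\delta$. Also, for every $\ell$,*
$$\mathbb E[\Phi(s^\ell)]\le\Phi(B)+K\epsilon+nCe^{-\ell/K}.$$
2. *If the list contains the $n$ single-player best-response rules, then*
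$$\mathbb E\Big[\sum_i\big(\mathrm{cost}_i(\hat s)-\min_{y}\mathrm{cost}_i(y,\hat s_{-i})\big)\Big]\le\delta .$$

*Proof:* Condition (b) of Lemma 2 holds for $A=\emptyset$ with $D=0$. By Lemma 1 it also holds for $A=N$ with $D=\Phi(s)-\Phi(B^k(s))$. We may therefore apply Lemma 3 with $D_k(s)=(\Phi(s)-\Phi(B^k(s)))^+$, which gives the first inequality.

All its terms are nonnegative. Keeping only the term for $B$ gives the first bound of part 1. Keeping only the best-response terms gives part 2, by the potential property.

Finally, let $y_\ell=\mathbb E[\Phi(s^\ell)]-\Phi(B)$. Use $A=N$ when $B$ is drawn, and $A=\emptyset$ otherwise. This gives $y_{\ell+1}\le(1-1/K)y_\ell+\epsilon$. Since $y_0\le nC$, the remaining bound follows. ∎

Suppose that $\rho_1\,\mathrm{cost}\le\Phi\le\rho_2\,\mathrm{cost}$, with $\rho_1>0$. Then part 1 gives
$$\mathbb E[\mathrm{cost}(\hat s)]\le(\rho_2/\rho_1)\,\mathrm{cost}(B)+\delta/\rho_1 .$$
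The ratio $\rho_2/\rho_1$ is the usual potential-function bound on the price of stability [1]. It is $H(n)$ for fair cost sharing, and $d+1$ for congestion games whose latencies are degree-$d$ polynomials with nonnegative coefficients. One optimal proposal on the list suffices to attain this bound. Bad proposals affect only the running time.

The potential cannot in general be replaced by the social cost. Let player 1 have two actions and cost identically $0$. Let player 2 have a single action, and pay $0$ or $1$ according to player 1's choice. Player 1 observes the same costs whichever of its actions is the harmful one. So in one of these two games, any rule based on own costs has expected social cost at least $1/2$, while the better of the two possible proposals costs $0$.

### 3.2 Competing with the Best Dynamics

In the Smoothly Adaptive model, a good recommendation must survive up to $K-1$ later sweeps. We therefore use a learner with very small regret to the default. It keeps a weight $y$, initially $1/K$, and plays $p=y/(1+y)$. After feedback $g$, it multiplies $y$ by $1-\eta g/C$. Each update changes $p$ by at most $\eta$.

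**Lemma 5** *If $0<\eta\le1/2$ and $|g^t|\le C$, this learner satisfies*
$$\sum_{t\le T}p^tg^t\le\frac{C}{K\eta},\qquad\sum_{t\le T}(p^t-1)g^t\le C\Big(\frac{\ln(K+1)}{\eta}+\eta T\Big).$$

*Proof:* Put $r^t=g^t/C$. We have $1+y^{t+1}=(1+y^t)(1-\eta p^tr^t)$, so
$$\eta\sum_tp^tr^t\le\ln(1+1/K)-\ln(1+y^{T+1}).$$
The right side is at most $1/K$, which proves the first bound. For the second, use $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$ to get
$$\ln(1+y^{T+1})\ge\ln y^{T+1}\ge-\ln K-\eta\sum_tr^t-\eta^2T,$$
and substitute. ∎

**Theorem 6** *Let $\Lambda=1+\ln(K+1)$ and $T\ge4\Lambda$. In the Smoothly Adaptive model, suppose that all players use the above learner with $\eta=\sqrt{\Lambda/T}$. Then for every $k$,*
$$\mathbb E\Big[\sum_{t\le T}\Phi^t(x^t)\Big]\le\mathbb E\Big[\sum_{t\le T}\Phi^t(B^{k,t})\Big]+2nC\sqrt{\Lambda T}+nCK\gamma T .$$

*Proof:* Let $Y_j=\mathbb E[\sum_t\Phi^t(x^{j,t})]$. For $j\ge1$ the bell makes $Y_j$ equal to the expected sum of $\bar\Phi$ over the $j$th sweeps of all days. The right identity of Lemma 1 and the second bound of Lemma 5 give
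$$Y_k\le\mathbb E\Big[\sum_t\Phi^t(B^{k,t})\Big]+nC\Big(\frac{\ln(K+1)}\eta+\eta T+\gamma T\Big).$$
The left identity and the first bound give
$$Y_j\le Y_{j-1}+nC\Big(\frac1{K\eta}+\gamma T\Big).$$
Add the latter inequality for $j=k+1,\dots,K$ to the former. The total error is at most $nC(\Lambda/\eta+\eta T+K\gamma T)$, as claimed. ∎

For $\gamma\le1/(K\sqrt T)$, the order of this bound is the best possible even for a central planner who chooses before seeing the day's game. To see this, give all $n$ players the same instance of the experts problem and apply the lower bound of [7].

Now fix a game and any $K$ dynamics, such as best response, regret minimization and noisy best response. Advance dynamics $k$ by one round each day. Feed it only the play at the start of sweep $k$, when everyone follows it. Then $B^{k,1},B^{k,2},\dots$ is distributed exactly as if that dynamics were running alone. By Theorem 6, the expected average potential is nearly as low as if all players had used the best of the $K$ dynamics from the outset. In our model, this answers the question of [3] about choosing among dynamics.

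## 4 Fair Cost Sharing

In a fair cost-sharing game, an action is a set of edges, for instance a path in a directed or undirected graph. The cost $c_e\ge0$ of an edge is divided equally among its $x_e$ users, and $\Phi=\sum_ec_eH(x_e)$. For a coalition $A$, let $\mathrm{cost}(s_A)$ and $\Phi(s_A)$ be the cost and potential when only the members of $A$ are present. Then
$$\mathrm{cost}(s_A)\le\Phi(s_A)\le H(|A|)\,\mathrm{cost}(s_A).$$

**Overview of the Results and Analysis:** A proposal may serve one group well and everyone else badly. We would like that group to benefit anyway. The difficulty is that the proposal can send outsiders onto the group's *old* edges, which makes switching back look cheap during a sweep.

A player can avoid this trap by comparing with its usual cost $\mathrm{cost}_i(a)$ in place of $v_i$. That breaks the identity of Lemma 1. However, the error is at most what the followers themselves pay. We therefore use the **cautious feedback**
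$$h_i=2u_i-\mathrm{cost}_i(a).$$
A cautious player increases its trust only when the proposal more than halves its cost.

We also allow players to sit out a phase. Such a player keeps its current action throughout. Lemmas 1 and 2 then apply to the game among the participants, with the others held fixed.

### 4.1 The Main Arguments

**Lemma 7** *In every sweep of a fair cost-sharing game:*

1. *$\bar\Phi\le\Phi(a)+\sum_iq_ih_i$, where the sum is over participants.*
2. *For every set $A$ of participants, $\sum_{i\in A}h_i\le2\Phi(b_A)-\sum_{i\in A}\mathrm{cost}_i(a)$.*

*Proof:* Fix $\tau$ and let $S=S(\tau)$. We claim that
$$\sum_{i\in S}\big(\mathrm{cost}_i(a)-v_i\big)\le\sum_{i\in S}u_i.\tag{2}$$
Consider an edge $e$. Let $r$ be its number of users under $a$, and let $m$ be the number of players $i\in S$ with $e\in b_i$. Just before and just after the switch of any member of $S$, all followers belong to $S$. So at those moments $e$ has at most $r+m$ users.

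If $r=0$, the edge contributes nothing to the left side of (2). Otherwise, at most $r$ members of $S$ have $e\in a_i$, and together they contribute at most
$$r\,c_e\Big(\frac1r-\frac1{r+m}\Big)=\frac{m\,c_e}{r+m}.$$
On the right side, each of the $m$ players with $e\in b_i$ contributes at least $c_e/(r+m)$. Summing over edges proves (2).

Inequality (2) says that $\sum_{i\in S}g_i\le\sum_{i\in S}h_i$. By Lemma 1, $F(S(\tau))-F(\emptyset)\le\sum_{i\in S(\tau)}h_i$. Integrating over $\tau$ proves part 1.

Part 2 is an ordering argument of the kind used for strong equilibria in [13]. Among the members of $A$ with $e\in b_i$, consider the $j$th last to switch. Just before its switch, $e$ has at least $j$ users, so it pays at most $c_e/j$ for $e$. Summing over $j$ and $e$ gives $\sum_{i\in A}u_i\le\Phi(b_A)$. ∎

**Theorem 8** *Consider a fair cost-sharing game in the Learn then Decide model, with cautious feedback and arbitrary fixed proposals $B^1,\dots,B^K$. Suppose each player takes part in each phase with probability at least $\beta>0$, conditional on the past and on the proposal drawn. Then*
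$$\mathbb E\Big[\sum_k\max_{A\subseteq N}\Big(\beta\sum_{i\in A}\mathrm{cost}_i(\hat s)-2\Phi(B^k_A)\Big)\Big]\le\delta .$$
*In particular, for every partition $A_1,\dots,A_K$ of the players, with empty parts allowed,*
$$\mathbb E[\mathrm{cost}(\hat s)]\le\frac{2H(n)}\beta\sum_k\mathrm{cost}(B^k_{A_k})+\frac\delta\beta .$$

*Proof:* Let $D_k(s)$ be the maximum in the statement, evaluated at $s$, and let $A$ attain it. Consider a phase with proposal $k$ that starts at $s$, and condition on its set $Q$ of participants. By Lemma 7, we can apply Lemma 2 to $A\cap Q$:
$$\mathbb E[\Phi(s')\mid Q]\le\Phi(s)-\sum_{i\in A\cap Q}\mathrm{cost}_i(s)+2\Phi(B^k_{A\cap Q})+\epsilon .$$
We have $\Phi(B^k_{A\cap Q})\le\Phi(B^k_A)$, and each player belongs to $Q$ with probability at least $\beta$. Hence $\mathbb E[\Phi(s')]\le\Phi(s)-D_k(s)+\epsilon$, and Lemma 3 gives the first claim. For the second, choose $A=A_k$ in the $k$th term. ∎

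The maximum is inside the expectation, so the guarantee covers all coalitions at once. The bound for a coalition does not depend on what the proposal tells the other players.

The dependence on $C$ is harmless in these games. Let $d_i\le\mathrm{OPT}$ be the cost of player $i$'s cheapest action when it is alone. Any action whose edges cost more than $nd_i$ in total is strictly dominated by that one. Let players replace such actions by their cheapest one, both in the initial state and in the proposals. This can only lower each $\Phi(B^k_A)$, and it allows us to take $C=n\cdot\mathrm{OPT}$. An error of $\mathrm{OPT}/\mathrm{poly}(n)$ then takes time polynomial in $n$ and $K$.

### 4.2 Dispensing with Advice

Since players can assemble partial solutions, the proposals need not come from anyone who has studied the game. Suppose each player has at most $K$ actions, and let proposal $k$ say "use your $k$th action," repeating actions if necessary. Partition the players according to an optimal solution. With $\beta=1$, Theorem 8 gives cost at most $2K\,H(n)\,\mathrm{OPT}+\delta$. The price of anarchy is $n$ even for $K=2$.

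For *facility location games* we obtain a sharp bound. Each player $i$ chooses one of the facilities available to it. At facility $f$ it pays a private cost $d_{if}\ge0$ and an equal share of $c_f$. No metric is assumed. Proposal $f$ sends to $f$ every player that can use it, and leaves the others in place.

**Theorem 9** *Consider a facility location game in the Learn then Decide model, with these proposals, full participation and the feedback $g_i$. Then*
$$\mathbb E[\mathrm{cost}(\hat s)]\le\min_x\Phi(x)+\delta\le H(n)\cdot\mathrm{OPT}+\delta .$$

*Proof:* Let $x$ minimize $\Phi$, and let $A_f$ be the set of users of $f$ in $x$. Consider a sweep for proposal $f$ with default $s$. Let $A'\subseteq A_f$ consist of the members already at $f$ in $s$, and let $r=|A'|$. These players have $g_i=0$, and
$$\sum_{i\in A'}\mathrm{cost}_i(s)\le\sum_{i\in A'}d_{if}+c_fH(r).$$

Now let $i\in A_f\setminus A'$. The facility $s_i$ never has more users than it has in $s$, so $v_i\ge\mathrm{cost}_i(s)$. If $i$ is the $j$th last member of $A_f\setminus A'$ to switch, then $u_i\le d_{if}+c_f/(r+j)$. Combining these bounds,
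$$\sum_{i\in A_f}g_i\le\sum_{i\in A_f}d_{if}+c_fH(|A_f|)-\sum_{i\in A_f}\mathrm{cost}_i(s).$$
Call the right side $-D_f(s)$. Then $\sum_fD_f(s)=\mathrm{cost}(s)-\Phi(x)$, and Lemmas 2 and 3 finish the proof. ∎

The minimizer $x$ is an equilibrium and so uses no strictly dominated action. We may therefore again discard the expensive actions and take $C=n\cdot\mathrm{OPT}$.

The factor $H(n)$ equals the price of stability of this class [1]. Moreover, the class contains set cover, which is NP-hard to approximate within $(1-\alpha)\ln n$ for any fixed $\alpha>0$ [11, 15]. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure, centralized or not, improves the leading constant in Theorem 9. For the same reason, the logarithm in Theorem 8 is necessary.

## 5 Consensus Games

The consensus games of [3] have two colors and an obvious optimum. We consider a more general version, in which finding the optimum includes the NP-hard multiway cut problem [10]. Players are the vertices of a graph with edge weights $w_{ij}\ge0$, and each chooses one of $K$ colors. Player $i$ has a private cost $d_i(\alpha)\ge0$ for color $\alpha$, and
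$$\mathrm{cost}_i(s)=d_i(s_i)+\sum_{j:\,s_j\ne s_i}w_{ij}.$$
Let $\mathrm{cut}(s)$ be the total weight of edges whose endpoints disagree. Then
$$\Phi(s)=\sum_id_i(s_i)+\mathrm{cut}(s),\qquad\mathrm{cost}(s)=\sum_id_i(s_i)+2\,\mathrm{cut}(s).$$
The price of anarchy is unbounded, even without private costs [3]. Proposal $\alpha$ tells everyone to use color $\alpha$.

**Theorem 10** *Consider such a game, on any graph, in the Learn then Decide model with these proposals, full participation and the feedback $g_i$. Then $\mathbb E[\mathrm{cost}(\hat s)]\le2\,\mathrm{OPT}+2\delta$.*

*Proof:* Consider a sweep for color $\alpha$ with default $s$. We first check that $F(P\cup\{i\})-F(P)$ cannot increase as the set $P\not\ni i$ grows. If $s_i=\alpha$, the difference is zero. Otherwise, a neighbor $j\in P$ contributes exactly $-w_{ij}$ to it, and a neighbor outside $P$ contributes at least $-w_{ij}$.

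By (1), it follows that for every set $A$,
$$\sum_{i\in A}g_i\le\sum_{i\in A}\big[F((P_i\cap A)\cup\{i\})-F(P_i\cap A)\big]=F(A)-F(\emptyset).$$
Let $x$ be a social optimum, and let $A_\alpha$ be its class of color $\alpha$. Let $D_\alpha(s)$ be the drop in potential when $A_\alpha$ is recolored $\alpha$ in $s$. Lemmas 2 and 3 give $\mathbb E[\sum_\alpha D_\alpha(\hat s)]\le\delta$.

We now bound $\sum_\alpha D_\alpha(s)$ from below, as in [6].

- The private costs contribute $\sum_i(d_i(s_i)-d_i(x_i))$.
- An edge with $x_i=x_j$ is affected by one recoloring, which makes its endpoints agree. It contributes $w_{ij}\mathbf 1[s_i\ne s_j]$.
- An edge with $x_i\ne x_j$ is affected by two recolorings. It contributes at least $2w_{ij}(\mathbf 1[s_i\ne s_j]-1)$, which is at least $w_{ij}\mathbf 1[s_i\ne s_j]-2w_{ij}$.

Hence $\sum_\alpha D_\alpha(s)\ge\Phi(s)-\mathrm{cost}(x)$. So $\mathbb E[\Phi(\hat s)]\le\mathrm{OPT}+\delta$, and the theorem follows from $\mathrm{cost}\le2\Phi$. ∎

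The factor $2$ is the price of stability of this class. The upper bound follows from $\Phi\le\mathrm{cost}\le2\Phi$. For the lower bound, join two players by an edge of weight $1$. The first has private cost $3$ for blue, the second has private cost $1+\xi$ for red, and the other private costs are zero. For $0<\xi<1$, the only equilibrium costs $2$, while $\mathrm{OPT}=1+\xi$.

## 6 Conclusions and Future Directions

When players leave a proposal one at a time, their own cost changes add up to the change in potential. Learning when to leave therefore lets them act on a global comparison that none of them can make alone. In every exact potential game this is enough to match the potential of the best of many proposals or dynamics. In cost-sharing and consensus games it also lets the players construct solutions that nobody proposed.

**Open questions and future directions.** Can the public random signal be removed while retaining a guarantee for the state finally adopted? Is the factor $2$ in Theorem 8 necessary when players observe only their own costs? It would also be interesting to treat games without an exact potential, such as weighted cost sharing, where the sum of the feedback depends on the switching order.

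## A Players Moving in Random Order

In the timing model of [3], one uniformly random player may move at each step. We show how to carry out $J$ sweeps in this model, with accuracy $\gamma\in(0,1]$ and failure probability $\rho$. The players need a common starting time, but after that each keeps time by counting its own turns. Call $n$ times this count the player's *reading*.

Give each sweep a block of $M$ steps, and let
$$W=\Big\lceil n\sqrt{JM\ln(2nJM/\rho)}\Big\rceil .$$
Choose $M$ so that $M\ge10W/\gamma$. This is possible with $M$ polynomial in $n$, $J$, $1/\gamma$ and $\log(1/\rho)$. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$ every reading differs from the true step number by less than $W$ throughout the $JM$ steps. The order of turns is independent of the public randomness, so we may fix any order with this property.

Measure steps and readings from the start of the current block, and set $\theta_i=4W+p_i(M-8W)$. Player $i$ plays $b_i$ while its reading lies in $[0,\theta_i)$, and $a_i$ while it lies in $[\theta_i,M)$. Readings change only at the player's own turns, so this rule is feasible.

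Everyone then plays $b$ during steps $[W,3W]$ and $a$ during steps $[M-3W,M-W]$. A player can observe its costs under $b$ and under $a$ at its first turns with reading at least $2W$ and $M-2W$, respectively.

Identify $[W,M-W]$ with the sweep interval $[0,1]$. Bells ring only in these intervals, and announcements for the next block are made at step $M-W$. Player $i$ switches at a step $\tau_i$ with $|\tau_i-\theta_i|\le W+1$. Its rescaled switching time $q_i=(\tau_i-W)/(M-2W)$ therefore satisfies
$$|q_i-p_i|=\frac{|\tau_i-\theta_i+3W-6Wp_i|}{M-2W}\le\frac{5W}{M-2W}\le\gamma .$$

Thus each block contains a sweep as defined in Section 2.2. In the Smoothly Adaptive model, the rest of each day is filled with blocks in which $a=b=x^t$.

The steps outside the sweep intervals make up a fraction at most $\gamma$ of the total. Together with the failure event, they change the expected time average of any quantity with range $Z$ by at most $(\gamma+\rho)Z$. All our bounds therefore hold over the $J$ blocks up to this additional error, and the total number of steps $JM$ is polynomial.
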